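# Bounded Heads: Small Column Norms and Small Logits Are Spectrally Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperAttention assumes that the squared column norms of the softmax matrix are at most $\alpha/n$, with $\alpha=n^{o(1)}$. This allows queries and keys of any dimension and magnitude, and was proposed as a generalization of the bounded-entry assumption of Alman and Song. We ask how much more general it is, and show that the two assumptions describe the same matrices up to relative spectral error $o(1)$.

Quantitatively, let $h=\ln(\alpha/\varepsilon)$. Every row-stochastic matrix is within relative spectral error $\varepsilon$ of a multiple of $\exp(QK^\top)$, where the head dimension is $O(h/\varepsilon^2)$ and all query–key norm products are $O(h/\varepsilon)$. Neither bound depends on the context length. They are jointly optimal for $\alpha\ge\varepsilon^{-4}$, and every local minimum of a weighted Poisson loss with weight decay attains them. Exact softmax normalization costs only a factor $\log h$ in the norms and $\log^2h$ in the dimension.

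## 1 Introduction

Near-linear time algorithms for attention rely on assumptions about the input. One kind of assumption restricts the queries and keys. Alman and Song [2] approximate attention with matrix $\mathrm{softmax}(QK^\top/d)$ in time $n^{1+o(1)}$ when $d=O(\log n)$ and the input entries are $o(\sqrt{\log n})$. They also show that entries of size $\Theta(\sqrt{\log n})$ rule out truly subquadratic time under SETH. See [14] for a recent algorithm for inputs of small norm, and [7] for recent hardness results.

A second kind restricts only the normalized matrix. Building on KDEformer [17], Han et al. [6] assume that its columns have small Euclidean norms, together with a condition on the unnormalized row sums. They observe that bounded entries imply their column condition. The literal converse is false, since the column condition permits arbitrarily large logits of full rank. Their guarantee, however, is in the operator norm. This suggests a question: *does the column condition admit any matrix that is spectrally far from all bounded-entry instances?*

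Earlier representation theorems do not answer this. Bhojanapalli et al. [3] represent every positive stochastic matrix when $d\ge n$. For matrices with $s$ nonzero entries per row and column, of comparable size within each row, Likhosherstov et al. [11] obtain $d=O(s^2\log n)$ at fixed precision. Sanford et al. [13] realize $s$-sparse averages with $d=O(s\log n)$, and with $d=O(s)$ given unbounded precision. Random projection reduces the dimension of a given head but does not reduce its logits. More recent work bounds the effect of truncating the singular values of the logits [10], or studies the approximate rank of the softmax matrix itself [16]. We know of no earlier result that replaces an arbitrary dense head by one whose dimension and norms are controlled by $\alpha$ alone.

### 1.1 Problem Statement

Let $P\in\mathbb R^{n\times n}$ be row-stochastic, for instance the softmax matrix $D^{-1}A$ of any attention head. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector. The column parameter of [6] is
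$$\alpha=\alpha(P):=n\max_j\|Pe_j\|^2\in[1,n^2].$$
We seek new queries and keys, of small dimension and small norm, whose attention matrix $B$ satisfies
$$\|P-B\|\le\varepsilon\|P\|.\tag{1}$$
This gives the error bound used in [6, 17], namely $\|PV-BV\|\le\varepsilon\|P\|\|V\|$, for all value matrices $V$ at once. Throughout,
$$0<\varepsilon\le 1/4,\qquad h:=\ln(\alpha/\varepsilon),$$
and the constants in $O(\cdot)$ are absolute.

### 1.2 Our Contributions

We show that $\log\alpha$ determines how large the logits need to be. In the table, $R$ is the largest product of a query norm and a key norm, and $\ell=\ln(2+h)$.

| Form of $B$ | Dimension | $R$ | Result |
|---|---|---|---|
| multiple of $\exp(QK^\top)$ | $O(h/\varepsilon^2)$ | $O(h/\varepsilon)$ | Theorem 1 |
| softmax | $O(h\ell^2/\varepsilon^2)$ | $O(h\ell/\varepsilon)$ | Theorem 2(a) |
| softmax with $\pm1$ keys | $O(h/\varepsilon^4)$ | $O(h/\varepsilon^3)$ | Theorem 2(b) |

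Theorem 3 shows that, for $\alpha\ge\varepsilon^{-4}$, some matrices require $R=\Omega(h/\varepsilon)$ in every dimension. It also shows that dimension $\Omega(h/\varepsilon^2)$ is required when $R=O(h/\varepsilon)$. Both lower bounds allow arbitrary row normalizers. The last row of the table answers our question: the column condition and the bounded-entry condition have the same spectral closure (Corollary 1).

Both the parameter and the error measure of [6] matter here. A softmax matrix with logits in $[-R,R]$ has entries at most $e^{2R}/n$. Start from the uniform matrix and change one row.

- If that row is uniform on $\sqrt n$ keys, then $\alpha\le2$. Yet approximating the row in total variation requires $R=\Omega(\log n)$.
- If that row is concentrated on one key, then the Frobenius norm and the stable rank are $O(1)$. Yet a softmax matrix satisfying (1) requires $R=\Omega(\log n)$.

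Our results concern representation. The new queries and keys depend on all of $P$, and we do not claim to find them in subquadratic time.

## 2 Preliminaries

**Definition 1 (Heads).** A *head* of dimension $d$ is a pair $Q,K\in\mathbb R^{n\times d}$, with rows $q_i$ and $k_j$. Its *radius* is $\max_i\|q_i\|\cdot\max_j\|k_j\|$. A *scaled attention matrix* of the head is any matrix $\widetilde D^{-1}\exp(QK^\top)$ with $\widetilde D$ positive diagonal, where $\exp$ acts entrywise. The row-stochastic one is $\mathrm{softmax}(QK^\top)$.

To add the logits of two heads, rescale each so that its largest query and key norms agree, and concatenate. Dimensions add, and the radius is at most the sum of the radii.

Let $\mathbf 1$ be the all-ones vector, $J=\mathbf 1\mathbf 1^\top/n$, and $\odot$ the entrywise product. We use four standard facts.

- A row-stochastic matrix has norm at least 1.
- If $|X|\le Y$ entrywise, then $\|X\|\le\|Y\|$.
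- For nonnegative $X$, $\|X\|^2$ is at most the largest row sum times the largest column sum.
- A positive matrix has positive top singular vectors, and a positive eigenvector of a positive square matrix belongs to its top eigenvalue (Perron–Frobenius).

The next two results are needed only for Theorem 2(b) and Theorem 3(a), respectively.

**Fact 1** (Kyng, Luh and Song [8, Theorem 1.4]). Let $\xi_e$ be finitely many independent real random variables of finite support, and let $a_e$ be vectors. Some outcome satisfies
$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)a_ea_e^\top\Big\|\le4\Big\|\sum_e\mathrm{Var}(\xi_e)(a_ea_e^\top)^2\Big\|^{1/2}.$$

**Fact 2** (Marcus, Spielman and Srivastava [15]). For all $s\ge3$ and $a\ge2$, there is an $s$-regular bipartite multigraph with $a$ vertices per side whose biadjacency matrix has second singular value at most $2\sqrt{s-1}$.

## 3 Construction

We first bound the range of the entries of $P$, then fit low-rank logits, and finally correct the row sums. All proofs are in Appendix A.

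**Truncating $P$.** The column condition allows large entries to be clipped.

**Lemma 1 (Truncation).** For $0<\delta\le1/4$, let $T_{ij}=\min\{P_{ij},\alpha/(\delta^2n)\}+\delta/n$. Then $\|T-P\|\le2\delta$ and $\delta/n\le T_{ij}\le2\alpha/(\delta^2n)$.

**Fitting the logits.** Let $\omega$ be a nonnegative matrix. It is constant in the unmasked case, and it carries the mask in Section 3.1. Let $T\ne0$ be a nonnegative matrix with positive unit top singular vectors $u,v$. Thus $Tv=\sigma u$ and $T^\top u=\sigma v$, where $\sigma=\|T\|$. For $\lambda>0$ define
$$F(Q,K)=\sum_{i,j}u_iv_j\Big(\omega_{ij}e^{\langle q_i,k_j\rangle}-T_{ij}\langle q_i,k_j\rangle\Big)+\frac{\lambda\sigma}2\Big(\sum_iu_i^2\|q_i\|^2+\sum_jv_j^2\|k_j\|^2\Big).\tag{2}$$
This is a weighted Poisson loss, as in exponential-family PCA [5], with weight decay.

**Lemma 2 (Local minima are spectral approximations).** Suppose $e^g\omega\le T\le e^{2g}\omega$ entrywise, for some $g>0$. For every $d\ge1$, the function $F$ attains its minimum. At every local minimum, the head has radius at most $2g/\lambda$, and $B=\omega\odot\exp(QK^\top)$ satisfies $Bv\le2Tv$ and
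$$\|T-B\|\le\Big(\lambda+\frac{8g}{\lambda d}\Big)\|T\|.$$

The proof averages the second-order optimality condition over the $d$ coordinates. This idea comes from the analysis of low-rank semidefinite programs by Mei, Misiakiewicz, Montanari and Oliveira [12]. Two further features give an operator norm bound here. The target logits lie in $[g,2g]$, so stationarity bounds every individual query and key. The weights $u_iv_j$ make the error proportional to $\|T\|$ even when the column sums are very uneven.

> **Algorithm 1: FitHead**
> 1. **input:** row-stochastic $P$ and accuracy $\varepsilon$
> 2. Set $\delta=\varepsilon/5$, $g=\ln(2\alpha/\delta^3)$ and $d=\lceil8g/\delta^2\rceil$.
> 3. Form $T$ as in Lemma 1, and set $\omega=\delta e^{-g}J$.
> 4. Take any local minimum $(Q,K)$ of (2) with $\lambda=\delta$.
> 5. **return** $Q$, $K$ and $B=\omega\odot\exp(QK^\top)$.

**Theorem 1 (FitHead guarantee).** For every row-stochastic $P$, Algorithm 1 returns a head of dimension $O(h/\varepsilon^2)$ and radius $O(h/\varepsilon)$. The matrix $B$ satisfies (1). Its row sums are at most $e^{O(h)}$, and $|\ln(nB_{ij})|=O(h/\varepsilon)$ for all $i,j$.

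**Restoring the row sums.** Spectral closeness does not force each row sum of $B$ to be near 1, so dividing by the row sums can destroy (1). We instead add and remove mass on keys where the change has little spectral effect. These keys are identified by the top singular vector of the correction itself, which we obtain as a fixed point.

**Lemma 3 (Normalization).** Let $P$ be row-stochastic, and let $B$ be a scaled attention matrix of dimension $d$ and radius $R$ with $\|B-P\|\le\delta\|P\|$, where $0<\delta\le1/4$. Suppose the row sums of $B$ are at most $r$ and $|\ln(nB_{ij})|\le Z$, where $r\ge2$ and $Z\ge\ln(r/\delta)$. Then some head of dimension $d+O(Z/\delta)$ and radius $R+O(Z)$ has a softmax matrix within $O(\delta\ln\ln(r/\delta))\|P\|$ of $P$.

**Main Theorem.** Part (a) below combines Theorem 1 with Lemma 3. Part (b) removes the factor $\ell$ at a polynomial cost in $1/\varepsilon$. It rests on a regularity lemma stating that, up to spectral error, $P$ has only $e^{O(h/\varepsilon^2)}$ distinct columns.

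**Theorem 2 (Bounded softmax heads).** Let $P$ be any row-stochastic matrix, and let $\ell=\ln(2+h)$.

(a) Some head of dimension $O(h\ell^2/\varepsilon^2)$ and radius $O(h\ell/\varepsilon)$ has a softmax matrix satisfying (1).

(b) There are $d=O(h/\varepsilon^4)$, $K\in\{\pm1\}^{n\times d}$, and $Q\in\mathbb R^{n\times d}$ with entries of magnitude $O(h/\varepsilon^3)$, such that $\mathrm{softmax}(QK^\top/d)$ satisfies (1).

**Corollary 1 (The two assumptions agree).** For a sequence of row-stochastic matrices $P_n\in\mathbb R^{n\times n}$, the following are equivalent.

1. $P_n$ is within $o(\|P_n\|)$ of a row-stochastic matrix with $\alpha=n^{o(1)}$.
2. $P_n$ is within $o(\|P_n\|)$ of $\mathrm{softmax}(QK^\top/d)$, where $d=O(\log n)$ and $Q,K$ have entries $o(\sqrt{\log n})$.

The instance in (2) of the corollary has unnormalized row sums within a factor $n^{o(1)}$ of each other. It therefore also meets the second hypothesis of [6], with an empty mask.

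Since $\alpha\le n^2$, Theorem 2(b) also shows that, for fixed $\varepsilon$, dimension $O(\log n)$ and entries $O(\sqrt{\log n})$ suffice for every stochastic matrix. The scale at which [2] proves hardness is thus also the scale at which bounded heads become spectrally universal.

### 3.1 Causal Masking

A lower triangular stochastic matrix has $P_{11}=1$, and hence $\alpha\ge n$. A more informative parameter weights each row by the number of keys it sees:
$$\alpha_{\mathcal C}:=\max_j\sum_i i\,P_{ij}^2\le\alpha.$$
Uniform causal attention has $\alpha_{\mathcal C}\le1+\ln n$. Let $M^{\mathcal C}_{ij}=1$ for $j\le i$, and $0$ otherwise.

**Corollary 2 (Causal heads).** Let $P$ be lower triangular and row-stochastic, and let $h_{\mathcal C}=\ln(\alpha_{\mathcal C}/\varepsilon)$. There are a head of dimension $O(h_{\mathcal C}/\varepsilon^2)$ and radius $O(h_{\mathcal C}/\varepsilon)$, and a positive diagonal $\widetilde D$, such that $\widetilde D^{-1}(M^{\mathcal C}\odot\exp(QK^\top))$ satisfies (1).

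## 4 Lower Bounds

The following bounds hold for all scaled attention matrices, so they apply to both Theorem 1 and Theorem 2.

**Theorem 3 (Optimality).** There is an absolute constant $c>0$ such that the following hold for all $\varepsilon\le c$ and all integers $a\ge\varepsilon^{-4}$.

(a) For every multiple $n$ of $a$, there is a doubly stochastic $P$ with $\alpha(P)\le a$ such that every scaled attention matrix satisfying (1) has radius at least $\ln a/(36\varepsilon)$.

(b) For $n=a$ and every $t\ge1$, there is a doubly stochastic $P$ with $\alpha(P)\le a$ such that every scaled attention matrix satisfying (1) with radius at most $t\ln a/\varepsilon$ has dimension
$$d\ge\frac{c\ln a}{\varepsilon^2\ln(2t)}.$$

In this range $\ln(a/\varepsilon)=\Theta(\ln a)$. Hence, among bounds depending only on $\alpha$ and $\varepsilon$, Theorem 1 has the optimal radius, and the optimal dimension for that radius.

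## 5 Conclusion

Up to spectral error, small column norms and bounded entries describe the same attention matrices. For $\alpha\ge\varepsilon^{-4}$ and unrestricted row normalizers, the worst-case radius is $\Theta(\varepsilon^{-1}\log\alpha)$, and the dimension at that radius is $\Theta(\varepsilon^{-2}\log\alpha)$. For exact softmax normalization, our bounds on these two quantities leave gaps of at most $\ell$ and $\ell^2$. We have not closed these gaps. It also remains open whether heads of this quality can be computed in near-linear time when $\alpha=n^{o(1)}$.

## References

[1] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS 2017.

[2] J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS 2023.

[3] S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi and S. Kumar. Low-rank bottleneck in multi-head attention models. ICML 2020.

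[4] E. Candès and T. Tao. Decoding by linear programming. IEEE Trans. Inform. Theory, 2005.

[5] M. Collins, S. Dasgupta and R. Schapire. A generalization of principal component analysis to the exponential family. NIPS 2001.

[6] I. Han, R. Jayaram, A. Karbasi, V. Mirrokni, D. Woodruff and A. Zandieh. HyperAttention: Long-context attention in near-linear time. arXiv:2310.05869.

[7] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.

[8] R. Kyng, K. Luh and Z. Song. Four deviations suffice for rank 1 matrices. Adv. Math., 2020.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] W. Lee. Compressible softmax-attended language under incompressible attention. arXiv:2604.04384.

[11] V. Likhosherstov, K. Choromanski and A. Weller. On the expressive power of self-attention matrices. arXiv:2106.03764.

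[12] S. Mei, T. Misiakiewicz, A. Montanari and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT 2017.

[13] C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS 2023.

[14] T. Schröder and L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056.

[15] A. Marcus, D. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. FOCS 2015.

[16] Y. Sui, J. Zhang and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150.

[17] A. Zandieh, I. Han, M. Daliri and A. Karbasi. KDEformer: Accelerating transformers via kernel density estimation. ICML 2023.

## A Omitted proofs

### A.1 Fitting the logits

**Proof of Lemma 1.** Write $T=P-X+\delta J$, where $X\ge0$ is the clipped part. The row sums of $X$ are at most 1. Since $X_{ij}\le P_{ij}^2\delta^2n/\alpha$, its column sums are at most $\delta^2$. Hence $\|X\|\le\delta$ and $\|T-P\|\le2\delta$. The entry bounds are immediate. ∎

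**Proof of Lemma 2.** Each term in the first sum of (2) is bounded below, and the penalty is coercive. So a minimum exists. Fix any local minimum and write $L_{ij}=\langle q_i,k_j\rangle$.

If $B_{ij}>T_{ij}$ then $L_{ij}>g$, and if $B_{ij}<T_{ij}$ then $L_{ij}<2g$. In all cases,
$$(T_{ij}-B_{ij})L_{ij}\le g(2T_{ij}-B_{ij}).$$
Take the inner product of $\nabla_{q_i}F=0$ with $q_i$ and divide by $u_i$. This gives
$$\lambda\sigma u_i\|q_i\|^2=\sum_jv_j(T_{ij}-B_{ij})L_{ij}\le g\big(2\sigma u_i-(Bv)_i\big).$$
The same argument applies to the keys. With $R=2g/\lambda$, we conclude that
$$\|q_i\|^2\le R,\qquad\|k_j\|^2\le R,\qquad Bv\le2\sigma u,\qquad B^\top u\le2\sigma v.\tag{3}$$

Let $x,y$ be unit vectors, and put $a_i=x_i/u_i$ and $b_j=y_j/v_j$. For a coordinate $\nu\in[d]$, move every $q_i$ to $q_i+ta_ie_\nu$ and every $k_j$ to $k_j+tb_je_\nu$. The second derivative of $F$ at $t=0$ is nonnegative, so
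$$0\le\sum_{i,j}u_iv_jB_{ij}(a_ik_{j\nu}+b_jq_{i\nu})^2-2x^\top(T-B)y+2\lambda\sigma.$$
Average this over $\nu$. By (3), the average of the first term is
$$\frac1d\sum_{i,j}u_iv_jB_{ij}\|a_ik_j+b_jq_i\|^2\le\frac{2R}d\sum_{i,j}u_iv_jB_{ij}(a_i^2+b_j^2)\le\frac{8R\sigma}d.$$
Thus $x^\top(T-B)y\le(\lambda+4R/d)\sigma$ for all unit $x,y$. ∎

**Proof of Theorem 1.** Lemma 1 gives $e^g\omega\le T\le e^{2g}\omega$, and $g=O(h)$. By Lemma 2, the radius is at most $2g/\delta$, and
$$\|T-B\|\le2\delta\|T\|\le3\delta\|P\|.$$
Hence $\|P-B\|\le5\delta\|P\|=\varepsilon\|P\|$. Also $|\ln(nB_{ij})|\le2g/\delta+g+\ln(1/\delta)$.

The entries of $T$ are within a factor $e^g$ of each other, so the same holds for the entries of $v=T^\top u/\sigma$. The row sums of $T$ are at most 2. Therefore
$$(B\mathbf 1)_i\min_jv_j\le(Bv)_i\le2(Tv)_i\le4\max_jv_j,$$
and the row sums of $B$ are at most $4e^g$. ∎

**Proof of Corollary 2.** Let $C_{ij}=M^{\mathcal C}_{ij}/i$. Hardy's inequality gives $\|C\|\le2$. Put $\delta=\varepsilon/6$ and
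$$T_{ij}=\min\{P_{ij},\alpha_{\mathcal C}C_{ij}/\delta^2\}+\delta C_{ij}.$$
The clipped part has entries at most $iP_{ij}^2\delta^2/\alpha_{\mathcal C}$, so its norm is at most $\delta$, as in Lemma 1. Thus $\|T-P\|\le3\delta$.

The last row of $T$ is positive, so $T^\top T$ is positive and $v>0$. No row of $T$ vanishes, so $u>0$. Apply Lemma 2 with $g=\ln(2\alpha_{\mathcal C}/\delta^3)$, $\omega=\delta e^{-g}C$, $\lambda=\delta$ and $d=\lceil8g/\delta^2\rceil$. The total error is at most $3\delta+2\delta\|T\|\le6\delta\|P\|$. ∎

### A.2 Restoring the row sums

The first lemma reduces an operator norm bound to a bound on a single vector.

**Lemma 4.** Let $v\mapsto X(v)$ be a continuous map from positive vectors to $n\times n$ matrices with entries in $[0,\Lambda/n]$. Suppose $\|X(v)v\|\le\beta\|v\|$ for every positive $v$. Then for every $\delta>0$ there is a positive $v$ with $\max_jv_j/\min_jv_j\le1+\Lambda/\delta$ and $\|X(v)\|\le\beta+\delta$.

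*Proof.* Put $\rho=1+\Lambda/\delta$ and $Y=Y(v)=X(v)+\delta J$. The probability vectors whose entries are within a factor $\rho$ of each other form a compact convex set. The entries of $Y$ are also within a factor $\rho$ of each other, so the continuous map $v\mapsto Y^\top Yv/\|Y^\top Yv\|_1$ sends this set to itself.

By Brouwer's theorem the map has a fixed point $v$. This is a positive eigenvector of the positive matrix $Y^\top Y$. Hence $\|X(v)\|\le\|Y\|=\|Yv\|/\|v\|\le\beta+\delta$. ∎

The second lemma adapts the classical dyadic argument of Rademacher and Menshov.

**Lemma 5.** Let $E\in\mathbb R^{n\times n}$, let $v$ be a positive vector, and put $f_i(t)=\sum_{j:v_j>t}E_{ij}$. If $\Gamma\ge16$ and $0<a_i\le b_i\le\Gamma a_i$, then
$$\Big(\sum_i\Big|\int_{a_i}^{b_i}f_i(t)\,dt\Big|^2\Big)^{1/2}=O(\ln\ln\Gamma)\|E\|\|v\|.$$

*Proof.* A *block of level $p$* is an interval $[2^{m2^p},2^{(m+1)2^p})$ with $m\in\mathbb Z$. For a block $I$, let $w_I$ be the vector whose $j$th entry is the length of $I\cap[0,v_j]$. Then $\int_If_i=(Ew_I)_i$. At a fixed level, the vectors $w_I$ are nonnegative and sum to $v$. Hence, summing over the blocks of that level,
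$$\sum_I\sum_i\Big(\int_If_i\Big)^2\le\|E\|^2\sum_I\|w_I\|^2\le\|E\|^2\|v\|^2.$$

Each $[a_i,b_i)$ splits into at most two blocks of each level $0\le p\le\log_2\log_2\Gamma$, and at most two subintervals of level-0 blocks. By the triangle inequality over levels, the full blocks contribute $O(\ln\ln\Gamma)\|E\|\|v\|$.

By Cauchy–Schwarz, the integral of $f_i$ over a subinterval of a level-0 block has magnitude at most $(\int_0^\infty tf_i(t)^2dt)^{1/2}$. Finally,
$$\sum_i\int_0^\infty tf_i(t)^2\,dt\le\|E\|^2\int_0^\infty t\,|\{j:v_j>t\}|\,dt=\tfrac12\|E\|^2\|v\|^2.\qquad∎$$

**Proof of Lemma 3.** Write $E=B-P$ and $\eta=\delta\ln\ln(r/\delta)\|P\|$.

*Step 1: removing excess mass.* Let $v$ be a positive vector. If row $i$ of $B$ has sum greater than $1+\delta$, let $\theta_i$ be the unique solution of
$$\sum_jB_{ij}\min\{1,v_j/\theta_i\}=1+\delta.$$
For the other rows put $\theta_i=\min_jv_j$. Each $\theta_i$ is continuous in $v$ and lies in $[\min_jv_j,\ r\max_jv_j]$. Define
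$$W_{ij}=\min\{1,v_j/\theta_i\},\qquad X(v)=B-W\odot B.$$

Rows of the second kind vanish in $X(v)$. Fix a row $i$ of the first kind and write $\theta=\theta_i$. Let $\phi(t)=2t-t^2/\theta$ for $t\le\theta$, and $\phi(t)=\theta$ for $t>\theta$. Then $\phi\le\theta$ and $\phi(v_j)=\theta W_{ij}+(1-W_{ij})v_j$. Consequently,
$$\sum_jB_{ij}\phi(v_j)=(1+\delta)\theta+(X(v)v)_i,\qquad\sum_jP_{ij}\phi(v_j)\le\theta.$$
Subtracting, with $f_i$ as in Lemma 5,
$$(X(v)v)_i+\delta\theta\le\sum_jE_{ij}\phi(v_j)=2\int_0^\theta(1-t/\theta)f_i(t)\,dt.$$
Put $a_i=\delta\theta/(2r)$. Since $f_i\le r$, the range $[0,a_i]$ contributes at most $\delta\theta$ to the right side. Therefore
$$0\le(X(v)v)_i\le\frac2\theta\int_{a_i}^\theta\int_{a_i}^bf_i(t)\,dt\,db\le2\max_{a_i\le b\le\theta}\Big|\int_{a_i}^bf_i(t)\,dt\Big|.$$
Lemma 5 with $\Gamma=2r/\delta$ gives $\|X(v)v\|=O(\eta)\|v\|$.

Now apply Lemma 4 with $\Lambda=e^Z$, and fix the resulting $v$. Then $\|X(v)\|=O(\eta)$. Moreover $\ln W_{ij}=-(x_i-y_j)_+$, where
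$$x_i=\ln\frac{\theta_i}{\min_lv_l},\qquad y_j=\ln\frac{v_j}{\min_lv_l}$$
lie in $[0,N]$ for some $N=O(Z)$. The matrix $B'=W\odot B/(1+\delta)$ has row sums at most 1 and entries at least $e^{-O(Z)}/n$. It satisfies $\|B'-P\|=O(\eta)$.

*Step 2: adding missing mass.* Let $w$ be a positive vector with mean entry $\bar w$, and let $\chi_j$ be $3-w_j/\bar w$ clipped to $[0,1]$. By Markov's inequality, $\chi_j=1$ for at least half of the indices. So there is a unique $z_i\ge0$ with
$$\sum_jB'_{ij}e^{z_i\chi_j}=1.$$
It is continuous in $w$ and satisfies $z_i=O(Z)$.

Put $X'(w)_{ij}=B'_{ij}(e^{z_i\chi_j}-1)\in[0,1]$. This matrix has row sums $(P-B')\mathbf 1$, and it vanishes on columns with $w_j\ge3\bar w$. Hence
$$\|X'(w)w\|\le3\bar w\,\|(P-B')\mathbf 1\|\le3\|P-B'\|\|w\|.$$
Lemma 4 with $\Lambda=n$ gives a $w$ with $\|X'(w)\|=O(\eta)$. The matrix $S=B'+X'(w)$ is row-stochastic and within $O(\eta)$ of $P$. It is the softmax of the logits
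$$\langle q_i,k_j\rangle-(x_i-y_j)_++z_i\chi_j.$$

*Step 3: factoring the corrections.* The last term has dimension 1 and radius $O(Z)$. For the middle term, round $x_i$ and $y_j$ down to multiples of $\delta$. After rounding,
$$(x_i-y_j)_+=\delta\sum_{1\le m\le N/\delta}\mathbf 1[m\delta\le x_i]\,\mathbf 1[m\delta>y_j],$$
which has dimension at most $N/\delta$ and radius at most $N$. Rounding changes each logit by at most $\delta$, and each softmax entry by a factor in $[e^{-2\delta},e^{2\delta}]$. The added error is $O(\delta)\|S\|=O(\eta)$. ∎

**Proof of Theorem 2(a).** Apply Theorem 1 with accuracy $\delta=c_0\varepsilon/\ell$, where $c_0$ is a small constant. Write $h'=\ln(\alpha/\delta)=O(h+\ln(1/c_0))$. Lemma 3 applies with $r=e^{O(h')}$ and $Z=O(h'/\delta)$. It gives dimension $O(h'/\delta^2)$, radius $O(h'/\delta)$, and relative error $O(\delta\ln(2+h'))$. The error is at most $\varepsilon$ once $c_0$ is small enough. ∎

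### A.3 Sign keys and the equivalence

**Lemma 6.** Let $X$ be a nonnegative matrix with $m$ columns and row sums at most 1, and let $w\in\mathbb R^m$ be positive. There is a matrix $\widetilde X$ with $O(\varepsilon^{-2})$ nonzero entries per row such that
$$0\le\widetilde X\le2mX,\qquad\widetilde Xw=Xw,\qquad\|\widetilde X-X\|\le\varepsilon\max\{1,\|X\|\}.$$

*Proof.* All the conclusions are closed conditions, so by compactness we may assume $X$ is positive. Let $\sigma=\max\{1,\|X\|\}$, and let $u,v$ be positive unit top singular vectors of $X$. For an integer $s$ chosen below, put
$$\pi_{ij}=\frac{X_{ij}w_j}{(Xw)_i},\qquad p_{ij}=\min\Big\{1,\ s\Big(X_{ij}+\frac{X_{ij}v_j}{\sigma u_i}+\pi_{ij}+\frac1m\Big)\Big\}.$$
Then $\sum_jp_{ij}\le4s$. Let $\xi_{ij}$ be independent Bernoulli variables with means $p_{ij}$, and let $\widehat X_{ij}=\xi_{ij}X_{ij}/p_{ij}$. For the pairs with $p_{ij}<1$, define
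$$a_{ij}=\frac1{\sqrt s}e_i\ \oplus\ \frac{\sqrt s\,X_{ij}}{\sigma p_{ij}}e_j\ \oplus\ \frac{\sqrt s\,\pi_{ij}}{p_{ij}}e_i.$$
Each has $\|a_{ij}\|^2\le3/s$. The three diagonal blocks of $\sum p_{ij}a_{ij}a_{ij}^\top$ are diagonal matrices, with entries bounded respectively by
$$\sum_j\frac{p_{ij}}s\le4,\qquad\sum_i\frac{X_{ij}u_i}{\sigma v_j}\le1,\qquad\sum_j\pi_{ij}\le1.$$
This positive semidefinite matrix therefore has norm at most 12. Fact 1 gives an outcome with
$$\Big\|\sum(\xi_{ij}-p_{ij})a_{ij}a_{ij}^\top\Big\|\le\eta:=24/\sqrt s.$$

Choose $s=O(\varepsilon^{-2})$ so that $\eta\le\varepsilon/4$. We read off three blocks of this bound.

- The $(1,1)$ block shows that each row of $\widehat X$ has at most $5s$ nonzero entries.
- The $(1,2)$ block gives $\|\widehat X-X\|\le\eta\sigma$.
- The $(1,3)$ block gives $|(\widehat Xw)_i/(Xw)_i-1|\le\eta$.

Rescale the rows by factors in $[1-2\eta,1+2\eta]$ to obtain $\widetilde Xw=Xw$. The total error is at most $4\eta\sigma$. The entry bound follows from $p_{ij}\ge1/m$. ∎

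**Lemma 7 (Few distinct keys).** For some $M=e^{O(h/\varepsilon^2)}$, there is a partition of $[n]$ into at most $M$ classes, each of size at least $\varepsilon^2n/(\alpha M)$, with the following property. The orthogonal projection $\Pi$ onto vectors constant on each class satisfies $\|P-P\Pi\|=O(\varepsilon)\|P\|$.

*Proof.* We first ignore the size requirement. Take $T$ from Lemma 1 with $\delta=\varepsilon$, and put $\Lambda=2\alpha/\varepsilon^2$ and $m=\lceil\Lambda^4/\varepsilon^4\rceil$. If $n<\Lambda^2m$, use singleton classes.

Otherwise, form $G\in\mathbb R^{m\times n}$ from $m$ independent uniformly random rows of $T$, scaled by $\sqrt{n/m}$. Each row $T_i$ has $n\|T_i\|^2\le\Lambda^2$, so
$$\mathbb E\|G^\top G-T^\top T\|_F^2\le\Lambda^4/m\le\varepsilon^4.$$
Fix $G$ with $\|G^\top G-T^\top T\|\le\varepsilon^2$. Its entries are at most $\Lambda/\sqrt{nm}$, so its column sums are at most 1.

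Apply Lemma 6 to $G^\top$ with $w=\mathbf 1$, and round the entries down to multiples of $\varepsilon/\sqrt{nm}$. This gives $\widetilde G$ with $\|\widetilde G-G\|=O(\varepsilon)\|P\|$. Each column of $\widetilde G$ has $O(\varepsilon^{-2})$ nonzero entries, and each such entry has at most $m$ possible positions and $2\Lambda m/\varepsilon$ possible values. So $\widetilde G$ has at most $M=e^{O(h/\varepsilon^2)}$ distinct columns. Group equal columns, and let $\Pi_0$ be the resulting projection. Since $\widetilde G(I-\Pi_0)=0$,
$$\|T(I-\Pi_0)\|^2\le\|G(I-\Pi_0)\|^2+\varepsilon^2=O(\varepsilon^2)\|P\|^2.$$
In either case we have a partition whose projection satisfies $\|P-P\Pi_0\|=O(\varepsilon)\|P\|$.

Now merge all classes smaller than $\varepsilon^2n/(\alpha M)$ into the largest class, and let $\Pi$ be the new projection. Obtain $C$ from $P\Pi_0$ by replacing the affected columns with the column of the largest class. At most $\varepsilon^2n/\alpha$ columns change, and all columns have norm at most $\sqrt{\alpha/n}$. Hence $\|C-P\Pi_0\|\le2\varepsilon$. Since $C(I-\Pi)=0$, we get $\|P(I-\Pi)\|\le\|P-C\|=O(\varepsilon)\|P\|$. ∎

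The next lemma is a dual certificate from compressed sensing [4]. Such certificates were used for attention in [13]. We include a proof because we need an entrywise bound on the query.

**Lemma 8.** For all $M,s\ge1$ there are $d=O(s\ln(2M))$ and $\Xi\in\{\pm1\}^{M\times d}$ with the following property. Let $Y>0$, let $I\subseteq[M]$ have size at most $s$, and let $y\in[-2Y,2Y]^I$. Then some $q$ with $\|q\|_\infty\le6Y\sqrt s$ satisfies $(\Xi q/d)_l=y_l$ on $I$ and $|(\Xi q/d)_l|\le Y$ outside $I$.

*Proof.* Let the columns $\xi_\nu$ of $\Xi$ be independent uniform sign vectors. The symmetrization and contraction inequalities [9] give
$$\mathbb E\sup_{\|x\|_1\le1}\Big|\tfrac1d\|\Xi^\top x\|_1-\mathbb E|\langle\xi_1,x\rangle|\Big|\le\frac4d\,\mathbb E\Big\|\sum_\nu\xi_\nu\Big\|_\infty\le4\sqrt{2\ln(2M)/d}.$$
Khintchine's inequality gives $\mathbb E|\langle\xi_1,x\rangle|\ge\|x\|/2$. So for a suitable $d=O(s\ln(2M))$, some $\Xi$ satisfies
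$$\tfrac1d\|\Xi^\top x\|_1\ge\tfrac12\|x\|-\frac{\|x\|_1}{8\sqrt s}\ge\tfrac38\|x_I\|-\frac{\|x_{I^c}\|_1}{8\sqrt s}$$
for all $x$ and all $|I|\le s$. Extend $y$ by zero. Then
$$\langle y,x\rangle\le2Y\sqrt s\,\|x_I\|\le6Y\sqrt s\,\|\Xi^\top x\|_1/d+Y\|x_{I^c}\|_1.$$
The right side is the support function of the compact convex set
$$\{\Xi q/d+f:\ \|q\|_\infty\le6Y\sqrt s,\ f_I=0,\ \|f\|_\infty\le Y\}.$$
Hence $y$ belongs to this set. ∎

**Proof of Theorem 2(b).** Take the partition from Lemma 7, and let $U$ have the normalized class indicators as its columns, so that $\Pi=UU^\top$. Apply Lemma 6 to $X=PU$ with $w=U^\top\mathbf 1$. Then $S=\widetilde XU^\top$ is row-stochastic and $\|S-P\|=O(\varepsilon)\|P\|$. Each row of $S$ is constant on classes and supported on at most $s=O(\varepsilon^{-2})$ of them. The class sizes give $nS_{ij}\le\alpha M/\varepsilon^2$.

Put $Y=\ln(\alpha M/\varepsilon^3)=O(h/\varepsilon^2)$. Give every key in class $l$ the $l$th row of $\Xi$ from Lemma 8. By that lemma we can choose $q_i$ so that
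$$\langle q_i,k_j\rangle/d=Y+\max\{0,\ln(nS_{ij}/\varepsilon)\}\quad\text{if }S_{ij}>0,$$
and $\langle q_i,k_j\rangle/d\le Y$ otherwise. Here $d=O(h/\varepsilon^4)$ and $\|q_i\|_\infty=O(h/\varepsilon^3)$.

The matrix $A=(\varepsilon/n)e^{-Y}\exp(QK^\top/d)$ satisfies $S\le A\le S+\varepsilon J$ entrywise. So $\|A-S\|\le\varepsilon$, and the row sums of $A$ lie in $[1,1+\varepsilon]$. Normalizing the rows changes $A$ by at most $\varepsilon\|A\|$. The total error is $O(\varepsilon)\|P\|$, and rescaling $\varepsilon$ by a constant finishes the proof. ∎

**Proof of Corollary 1.** Assume the first condition. Apply Theorem 2(b) to the nearby matrix, with $\varepsilon\to0$ slowly enough that $h/\varepsilon^4=o(\log n)$. Rescale $Q$ and $K$ reciprocally so that both have entries $O(\sqrt{h/\varepsilon^3})=o(\sqrt{\log n})$.

Conversely, under the second condition the logits are bounded by some $R=o(\log n)$. The softmax entries are then at most $e^{2R}/n$, so $\alpha\le e^{4R}=n^{o(1)}$. ∎

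### A.4 Lower bounds

Put $s=\lfloor1/(8\varepsilon^2)\rfloor$. For small $\varepsilon$ we have $1/(16\varepsilon^2)\le s\le\sqrt a/8$. A doubly stochastic matrix has norm 1, so (1) reads $\|B-P\|\le\varepsilon$. In particular, the entries of $B$ sum to at most $(1+\varepsilon)n$. We write $\|\cdot\|_*$ for the trace norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

**Proof of Theorem 3(a).** Let $A$ be the biadjacency matrix from Fact 2. Let $P$ be the Kronecker product of $A/s$ with the uniform stochastic matrix of size $n/a$. Then $\alpha(P)\le a$ and $\|P-J\|\le2/\sqrt s\le8\varepsilon$.

Let $H$ be the indicator of the support of $P$. It has rank at most $a$, and at most $ns/a$ ones per row. So $\|H\|_*\le\sqrt a\,\|H\|_F\le n\sqrt s$, and
$$\langle B,H\rangle\ge n-\varepsilon n\sqrt s\ge n/2.$$

Let $L=QK^\top$ be the logits of $B$, let $R$ be the radius, and put $\bar L=L(I-J)$. Since $\|L\|_*\le\|Q\|_F\|K\|_F\le nR$,
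$$\langle B,\bar L\rangle=\langle B(I-J),L\rangle\le9\varepsilon nR.\tag{4}$$

Let $r_i$ be the $i$th row sum of $B$. By the AM–GM inequality,
$$\bar L_{ij}=\ln B_{ij}-\frac1n\sum_l\ln B_{il}\ge\ln(nB_{ij}/r_i).$$
A distribution with mass $\beta$ on a set of density at most $s/a$ has relative entropy at least $\beta\ln(a/s)-\ln2$ with respect to the uniform distribution. Apply this to each normalized row of $B$, and sum with weights $r_i$:
$$\langle B,\bar L\rangle\ge\langle B,H\rangle\ln(a/s)-(1+\varepsilon)n\ln2\ge\tfrac14n\ln a.$$
The last step uses $a/s\ge8\sqrt a$. Comparing with (4) gives $R\ge\ln a/(36\varepsilon)$. ∎

**Proof of Theorem 3(b).** Let $P$ be the average of $s$ independent uniformly random $n\times n$ permutation matrices, where $n=a$. Then $\alpha(P)\le n$. Put $R=t\ln n/\varepsilon$ and $d_0=\varepsilon^{-2}\ln n$. Suppose that every outcome $P$ has an approximation $B$ of radius at most $R$ and dimension $d$. It suffices to show $d=\Omega(d_0/\ln(2t))$. We write the logits as $R\langle q_i,k_j\rangle$, with all vectors in the unit ball.

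*Large entries.* If $P_{ij}>0$ and $B_{ij}<1/(2s)$, then $P_{ij}\le sP_{ij}^2\le4s(P_{ij}-B_{ij})^2$. Such entries carry mass at most $4s\varepsilon^2\le1/2$ in each row of $P$. So the positions with $B_{ij}\ge n^{-1/2}$ carry at least half of the mass of $P$. On the other hand, at most $2n^{7/4}$ positions have $B_{ij}\ge n^{-3/4}$.

*Rounding.* We use randomized rounding in the manner of Alon and Klartag [1]. Put
$$\gamma=\frac{\ln n}{8R},\qquad\eta=\min\Big\{\frac1{\sqrt d},\frac\gamma{5\sqrt{\ln n}}\Big\}.$$
Round all coordinates independently and without bias to adjacent points of $\eta\mathbb Z$. The rounded vectors $\tilde q_i,\tilde k_j$ have norm at most 2. By Hoeffding's inequality, each of $\langle\tilde q_i-q_i,\tilde k_j\rangle$ and $\langle q_i,\tilde k_j-k_j\rangle$ exceeds $\gamma/2$ in magnitude with probability at most $2e^{-\gamma^2/(8\eta^2)}\le2n^{-3}$. So some rounding preserves all query–key inner products to within $\gamma$.

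Let $\tau_i$ be the inner product that corresponds to the value $n^{-5/8}$ in row $i$ of $B$, and let
$$H=\{(i,j):\langle\tilde q_i,\tilde k_j\rangle\ge\tau_i\}.$$
Since $e^{R\gamma}=n^{1/8}$, the set $H$ carries at least half of the mass of $P$, and $|H|\le2n^{7/4}$.

By a volume bound, each rounded vector has at most $(O(1)/(\eta\sqrt d))^d$ possible values. Given the rounded vectors, each row of $H$ has at most $n+1$ possibilities. Hence $H$ lies in a family $\mathcal H$, independent of $P$, with
$$\ln|\mathcal H|\le n\ln(n+1)+2nd\ln\Big(C\big(1+t\sqrt{d_0/d}\big)\Big)\tag{5}$$
for an absolute constant $C$.

*Counting.* Fix $H$ with $|H|\le2n^{7/4}$. Let $W$ have entries $n^{1/4}$ on $H$ and 1 elsewhere. The permanent of $W$ is at most the product of its row sums, which is at most $(3n)^n$ by AM–GM. So a uniform permutation $\pi$ satisfies
$$\mathbb E\,n^{|\pi\cap H|/4}=\mathrm{per}(W)/n!\le(3e)^n.$$
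By Markov's inequality, $H$ carries at least half of the mass of $P$ with probability at most $(3e)^{sn}n^{-sn/8}$. This is at most $n^{-sn/16}$, because $n\ge\varepsilon^{-4}$ is large.

Every outcome is covered by some such $H\in\mathcal H$, so $\ln|\mathcal H|\ge sn\ln n/16$. Since $s$ is large, (5) gives
$$x\ln\big(C(1+t/\sqrt x)\big)\ge c_1,\qquad x:=d/d_0,$$
for an absolute constant $c_1>0$. If $x\ge1$ we are done. Otherwise $x\ln(2Ct)+\frac x2\ln(1/x)\ge c_1$. One of the two terms is at least $c_1/2$, and in either case $x=\Omega(1/\ln(2t))$. ∎
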